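# The Node-Average Likelihood Can Fail for Every Penalty in Generalised Linear Bayesian Networks: Exact Thresholds and a Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** The node-average likelihood (NAL) scores a Bayesian network (BN) by fitting each node to the records in which it and its parents are observed. For data missing completely at random, it is consistent for discrete and conditional Gaussian BNs whenever the penalty vanishes more slowly than $n^{-1/2}$. Bodewes and Scutari [1] left open the case of nodes that follow generalised linear models (GLMs).

We show that the result does not extend to this case. For a path of four log-linear Poisson nodes with positive coefficients and independently missing values, with probability bounded away from zero no value of the penalty selects the true graph. For a fixed number of nodes and data missing completely at random, we give a condition on vanishing penalties that suffices in every GLM network. When the true graph is identifiable, the condition is also necessary at each node that has a non-constant log-likelihood and can take a superfluous, partially observed parent. Every threshold exponent in $[-1/2,0)$ occurs. Finally, averaging deviances instead of log-likelihoods restores the $n^{-1/2}$ rule for all GLM networks, without moment assumptions.

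## 1. Background and Notation

A Bayesian network on $\mathbf X=\{X_1,\dots,X_N\}$ consists of a directed acyclic graph (DAG) $\mathcal G$ and a local distribution for each node given its parents. Its density is

$$p(\mathbf X)=\prod_{i=1}^N p\big(X_i\mid Pa_{\mathcal G}(X_i)\big).\tag{1}$$

Conditional Gaussian BNs (CGBNs) combine categorical nodes $\mathbf\Delta$ with regression nodes $\mathbf\Gamma$. We allow the regressions to be GLMs [2].

Each $X_i\in\mathbf\Gamma$ has a fixed, non-degenerate natural exponential family $f_\eta(x)=f(x)e^{\eta x-\psi(\eta)}$, with $f>0$, relative to a $\sigma$-finite measure $\nu_i$ on $\mathbb R$. The interval $H=\{\psi<\infty\}$ has non-empty interior. The link is specified by a homeomorphism $\gamma$ from an interval $J$ onto $H$, and is canonical if $\gamma$ is the identity. We drop the index $i$ when it is clear. The *saturated log-likelihood* and the *half-deviance* are

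$$s(x)=\sup_{\eta\in H}\log f_\eta(x),\qquad d(x,t)=s(x)-\log f_{\gamma(t)}(x)\ge 0,$$

with $d(x,t)=\infty$ for $t\notin J$. The density at linear predictor $t$ is

$$p(x;t,\kappa)=a(\kappa)\exp\{s(x)-\kappa\,d(x,t)\}.\tag{2}$$

When the dispersion is known, $\kappa=a(\kappa)=1$. For the Gaussian, inverse Gaussian and gamma families we also allow an unknown reciprocal dispersion $\kappa>0$ [3]. Then $f_\eta$ has unit dispersion, and $a(\kappa)$ is $\sqrt\kappa$ for the first two families and $\kappa^\kappa e^{1-\kappa}/\Gamma(\kappa)$ for the third.

A *GLM network* has the following local distributions.

- A node in $\mathbf\Delta$ takes finitely many values, has parents only in $\mathbf\Delta$, and has a strictly positive conditional probability table. We set $s_i=0$ and let $\nu_i$ be counting measure.
- A node in $\mathbf\Gamma$ has parameters $(\theta_j,\kappa_j)$ for each configuration $j$ of its categorical parents. It follows (2) with $t=\theta_j\cdot W$, where $W$ lists the constant 1 and its other parents. We require $t\in J$ almost surely.

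By induction along the DAG, the joint law $P$ is equivalent to $\bigotimes_i\nu_i$. The class contains CGBNs and networks that mix logistic, probit, Poisson, gamma and Gaussian regressions.

Structure learning from incomplete data is usually done by Structural EM [4]. Balov [5] introduced NAL as a cheaper alternative and proved its consistency for discrete BNs. Bodewes and Scutari [1] gave general regularity conditions and verified them for CGBNs. They proposed GLM networks with canonical links as the next case [1, Section 4.2.1]. We know of no later result on that question.

In this paper we show that NAL can fail in GLM networks, determine the penalties it needs, and repair it. Sections 2 and 3 define the scores for complete and incomplete data. Section 4 treats identifiability and consistency, and Section 5 gives the counterexamples. Auxiliary results are proved in Appendix A.

## 2. Structure Learning from Complete Data

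Let $\mathcal G_0$ be the true DAG. Let $\mathbb G\ni\mathcal G_0$ be a set of candidate DAGs with no arcs from $\mathbf\Gamma$ to $\mathbf\Delta$. A penalised likelihood score subtracts $\lambda_nh(\mathcal G)$ from the maximised mean log-likelihood of $n$ records. Here $\lambda_n>0$, and $h$ increases strictly when an arc is added. With complete data one may equally well use deviances, because the sample mean of $\sum_is_i(X_i)$ is the same for every DAG.

Classical asymptotic theory for GLMs places conditions on the covariates [6]. In a network the covariates are themselves responses, and can have very heavy tails. Papamichalis et al. [7], for instance, show that log-linear feedback from raw counts can give infinite means within three time steps. Park and Raskutti [8] identify Poisson DAGs through overdispersion, which presupposes finite moments. We will make no such assumptions.

## 3. Structure Learning from Incomplete Data

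Throughout, $N$ is fixed and the records are independent and identically distributed. Values are *missing completely at random* (MCAR), meaning that the missingness pattern is independent of $\mathbf X$. For every $\mathcal G\in\mathbb G$, each node is observed together with its parents with positive probability. We write $\mathcal D_{(i)}$ for these locally-complete records.

Given real measurable functions $c_i$, called *offsets*, define

$$\bar\ell_c(\mathcal G)=\sum_{i=1}^N\ \sup_{\Theta_i}\ \frac1{|\mathcal D_{(i)}|}\sum_{\mathcal D_{(i)}}\Big[\log p\big(X_i\mid Pa_{\mathcal G}(X_i),\Theta_i\big)-c_i(X_i)\Big],$$

where $\Theta_i$ denotes the local parameters. The learned DAG maximises $\bar\ell_c(\mathcal G)-\lambda_nh(\mathcal G)$ over $\mathbb G$. Two choices matter most:

- $c_i=0$ gives NAL;
- $c_i=s_i$ gives what we call the *node-average deviance* (NAD).

Both use the same fitted regressions. They can select different DAGs because $\mathcal D_{(i)}$ depends on $\mathcal G$, so that the offsets no longer cancel. In a CGBN every $s_i$ is constant and the two select the same DAG. The rule for consistency proved there [1, 5] is

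$$\lambda_n\to0,\qquad \sqrt n\,\lambda_n\to\infty.\tag{3}$$

## 4. Properties of Node-Average Scores

### 4.1. Identifiability

We first specify the target of structure learning without using expected log-likelihoods, which may be infinite.

**Definition 1.** A DAG *represents* $P$ if, for some parameter values, (1) equals the density of $P$ almost everywhere. Let $\mathbb G_0$ be the set of minimisers of $h$ among the candidates that represent $P$. A score is *consistent* if all its maximisers lie in $\mathbb G_0$ with probability tending to one. We call $\mathcal G_0$ *identifiable* if $\mathbb G_0=\{\mathcal G_0\}$.

The next result covers our examples. Part (ii) is a moment-free version, for the log link, of the identifiability result in [8].

**Proposition 1.** *Suppose that no DAG obtained by deleting arcs from $\mathcal G_0$ represents $P$. Then $\mathcal G_0$ is identifiable if (i) all candidates share a topological order, or (ii) all nodes are Poisson with log link.*

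### 4.2. Consistency

#### 4.2.1. Dispensing with Regularity Conditions

For every candidate parent set, [1] requires root-$n$ convergence of the estimates (R1), an integrable Hessian (R2), and a log-likelihood with finite variance (R3). Three lemmas replace these conditions.

Lemma 1 is a form of Chernoff's bound. It shows that the deviance at the true parameters has light tails, however heavy those of the data are.

**Lemma 1.** *Let $X$ have density $p$, and let $\mathcal Q$ be a set of densities such that every $\log(q/p)$, $q\in\mathcal Q$, is an affine function of the same real statistic. Then, for $u>0$,*

$$\Pr\Big(\sup_{q\in\mathcal Q}\log\frac{q(X)}{p(X)}>u\Big)\le2e^{-u}.$$

*In particular, $s$ is finite almost everywhere, and $\Pr(\kappa d(X,t)>u)\le2e^{-u}$ under (2).*

Lemma 2 bounds overfitting for arbitrary covariates. Its proof brackets a truncated version of Shtarkov's integral [9]. Baraud and Chen [10] obtain design-free bounds in such models for a different estimator.

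**Lemma 2 (cf. Lemma 3 in [1]).** *Fix $m\ge2$ and $w_1,\dots,w_m\in\mathbb R^k$ with $t_r=\theta_0\cdot w_r\in J$. If the $X^{(r)}\sim p(\cdot\,;t_r,\kappa)$ are independent, then*

$$\Lambda=\kappa\sup_\theta\sum_{r=1}^m\big[d(X^{(r)},t_r)-d(X^{(r)},\theta\cdot w_r)\big]$$

*satisfies $\Pr\big(\Lambda>(7k+1)\log m\big)\le5/m$.*

Lemma 3 handles misspecified regressions by Wald's compactness argument [11]. It needs no integrability because deviances are non-negative.

**Lemma 3.** *Suppose that $W$ is not concentrated on a proper linear subspace, and that the law of $(X,W)$ is equivalent to the product of $\nu$ and the law of $W$. Then $\delta=\inf_\theta \operatorname{E}d(X,\theta\cdot W)$ lies in $(0,\infty]$ and is attained. For independent copies of $(X,W)$, almost surely*

$$\liminf_{m\to\infty}\ \inf_\theta\frac1m\sum_{r=1}^m d(X^{(r)},\theta\cdot W^{(r)})\ge\delta.$$

#### 4.2.2. Consistency Results

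As Balov [5] observed, a superfluous parent perturbs the score by discarding a random subset of the records. Lemma 4 bounds this perturbation from below without a central limit theorem.

**Lemma 4.** *Let $Z_1,\dots,Z_m$ be independent Bernoulli$(\pi)$ variables, $0<\pi<1$, and put $\tau=\pi(1-\pi)/32$. For every $e\in\mathbb R^m$,*

$$\Pr\Big(\sum_r(Z_r-\pi)e_r\ge\tau\|e\|_2\Big)\ge\tau.$$

Call $X_i$ *extendable* if some candidate is obtained from $\mathcal G_0$ by giving $X_i$ one more parent, and this parent is missing with positive probability when $X_i$ and its true parents are observed. This is a node-wise form of condition (C3) in [1]. Put

$$R_i=s_i(X_i)-c_i(X_i),\qquad V(Y,b)=\operatorname{E}\min\{1,Y^2/b^2\}.$$

The condition to be added to (3) is the truncation criterion from the weak law of large numbers [12]:

$$n\,V(R_i,n\lambda_n)\to0.\tag{4}$$

**Theorem 1.** *Consider any GLM network under the assumptions of Section 3.*

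*(i) If (3) holds, and (4) holds for every $i$, then the score is consistent. In particular, NAD is consistent under (3) alone.*

*(ii) Suppose that $\mathcal G_0$ is identifiable, that $X_i$ is extendable, and that $Y=\log p(X_i\mid Pa_{\mathcal G_0}(X_i))-c_i(X_i)$ is not almost surely constant. If the score is consistent, then $\sqrt n\lambda_n\to\infty$ and (4) holds for this $i$.*

**Proof.** Let $T(\mathcal G)=\sum_iT_i(\mathcal G)$ be the unpenalised NAD. Then

$$\bar\ell_c(\mathcal G)=T(\mathcal G)+\sum_i\bar R_i,\tag{5}$$

where a bar denotes the mean over $\mathcal D_{(i)}$.

Put $F(u)=\sup_\kappa\{\log a(\kappa)-\kappa u\}$, which is $-u$ when the dispersion is known. In every case the supremum is attained for $0<u<\infty$. On that interval $F$ is decreasing and convex, hence locally Lipschitz, and it tends to $F(\infty)=-\infty$.

For $X_i\in\mathbf\Gamma$, let $m_j$ of the $m$ records in $\mathcal D_{(i)}$ have configuration $j$. Let $\hat\delta_j$ be the infimum over $\theta$ of their mean half-deviance. Then

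$$T_i(\mathcal G)=\sum_j\frac{m_j}mF(\hat\delta_j),\tag{6}$$

and each $m_j/n$ has a positive limit almost surely.

*DAGs that represent $P$.* For such a DAG, let $U_i=\log p(X_i\mid Pa_{\mathcal G}(X_i))-s_i(X_i)$. It has finite variance, by Lemma 1 for GLM nodes and trivially for categorical nodes. We claim that

$$T_i(\mathcal G)=\bar U_i+O_p(\log n/n).\tag{7}$$

For categorical nodes this follows from Wilks' theorem. For the others, condition on the missingness and on the values of the parents. Let $\bar\delta_j$ be the mean half-deviance at the true $\theta_j$. Lemma 2 gives $\hat\delta_j=\bar\delta_j+O_p(\log n/n)$. Since $\bar\delta_j$ has a finite positive limit, also $F(\hat\delta_j)=F(\bar\delta_j)+O_p(\log n/n)$. Finally,

$$m_j\big[F(\bar\delta_j)-\log a(\kappa_j)+\kappa_j\bar\delta_j\big]$$

is a supremum of log-likelihood ratios that are affine in $\bar\delta_j$. It is $O_p(1)$ by Lemma 1, which proves (7).

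The sum $U=\sum_iU_i=\log p(\mathbf X)-\sum_is_i(X_i)$ is the same for all representing DAGs. Hence

$$T(\mathcal G)=\operatorname{E}U+O_p(n^{-1/2}).\tag{8}$$

*DAGs that do not represent $P$.* Since $P$ is equivalent to a product of non-degenerate measures, Lemma 3 applies within each configuration of each GLM node. It gives constants $\delta_{ij}>0$, so every $T_i(\mathcal G)$ is eventually bounded above. If some $\delta_{ij}=\infty$, then (6) gives $T(\mathcal G)\to-\infty$.

Otherwise, choose coefficients attaining each $\delta_{ij}$ and dispersions attaining each $F(\delta_{ij})$. At categorical nodes take the conditional tables of $P$. These choices define a density $q\ne p$ on $\mathcal G$ whose local terms $\log q_i-s_i$ are integrable. Almost surely,

$$\limsup T(\mathcal G)\le\operatorname{E}\Big[\log q(\mathbf X)-\sum_is_i(X_i)\Big]=\operatorname{E}U-\operatorname{KL}(p\,\|\,q)<\operatorname{E}U.\tag{9}$$

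*Part (i).* Put $b=n\lambda_n$. The probability that some record has $|R_i|>b$ is at most $nV(R_i,b)\to0$. Given the missingness, the mean of $R_i\mathbf 1\{|R_i|\le b\}$ over $\mathcal D_{(i)}$ has variance at most $b^2V(R_i,b)/m=o(\lambda_n^2)$. Thus

$$\bar R_i=\operatorname{E}\big[R_i\mathbf 1\{|R_i|\le b\}\big]+o_p(\lambda_n),$$

and the first term does not depend on the DAG.

Compare any $\mathcal G\notin\mathbb G_0$ with some $\mathcal G_*\in\mathbb G_0$, using (5). If $\mathcal G$ represents $P$, then by (8) and (3) it loses by $\lambda_n(h(\mathcal G)-h(\mathcal G_*))+o_p(\lambda_n)$. If it does not, it loses by at least a positive constant with probability tending to one, by the preceding case and $\lambda_n\to0$. As $\mathbb G$ is finite, part (i) follows.

*Part (ii).* Let $\mathcal G_1$ be the extension of $\mathcal G_0$ at $X_i$; it also represents $P$. Let $Y_1,\dots,Y_m$ be the values of $Y=U_i+R_i$ on the records that are locally complete for $\mathcal G_0$, and put $e_r=Y_r-\bar Y$. Let $Z_r$ indicate that the new parent is observed in record $r$. The $Z_r$ are independent Bernoulli$(\pi)$ variables with $0<\pi<1$, and are independent of the $Y_r$. By (5), (7) and $\sum_re_r=0$,

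$$\bar\ell_c(\mathcal G_1)-\bar\ell_c(\mathcal G_0)=\frac{\sum_r(Z_r-\pi)e_r}{\sum_rZ_r}+O_p(\log n/n).\tag{10}$$

Put $b_n=\max\{n\lambda_n,\sqrt n\}$, and suppose that $nV(Y,b_n)$ is bounded away from zero along a subsequence. We work along it and derive a contradiction.

Let $Y'$ be an independent copy of $Y$. Two disjoint compact intervals have positive probability under $Y'$, so there is $\zeta\in(0,1)$ with $\Pr(|y-Y'|\ge\zeta|y|)\ge\zeta$ for all real $y$. Hence $V(Y-Y',b_n)\ge\zeta^3V(Y,b_n)$.

Fix an integer $K$. Split the $m$ records into $K$ groups of nearly equal size, and form as many disjoint pairs as possible within each. For group $g$, put

$$B_g=\sum_{\text{pairs }(r,r')\text{ in }g}\min\{1,(Y_r-Y_{r'})^2/b_n^2\}.$$

Condition on $m$, which we may assume exceeds a fixed positive multiple of $n$. The $B_g$ are independent. For large $n$ they satisfy $\operatorname{E}B_g\ge\epsilon/K$, where $\epsilon>0$ does not depend on $K$. Also $\operatorname{E}B_g^2\le\operatorname{E}B_g+(\operatorname{E}B_g)^2$. By the Paley–Zygmund inequality, all the $B_g$ are at least $\epsilon/(2K)$ with probability at least $[\epsilon/(4K+4\epsilon)]^K$. On that event,

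$$\sum_{r\in g}e_r^2\ge\tfrac12b_n^2B_g\ge\frac{\epsilon b_n^2}{4K}\quad\text{for every }g.$$

Now apply Lemma 4 in each group. With conditional probability at least $\tau^K$, the numerator in (10) is at least $\frac\tau2\sqrt{\epsilon K}\,b_n$. Choose $K$ so that

$$\tfrac\tau2\sqrt{\epsilon K}\ge h(\mathcal G_1)-h(\mathcal G_0)+1.$$

The denominator in (10) is at most $n$, and $b_n/n\ge\max\{\lambda_n,n^{-1/2}\}$. So $\mathcal G_1$ beats $\mathcal G_0$ with probability bounded away from zero, contradicting consistency.

Therefore $nV(Y,b_n)\to0$. As $Y$ is not almost surely zero, this forces $b_n/\sqrt n\to\infty$. Hence $\sqrt n\lambda_n\to\infty$, and eventually $b_n=n\lambda_n$. Condition (4) follows from $V(R_i,b_n)\le2V(Y,b_n)+2\operatorname{E}U_i^2/b_n^2$. ∎

Condition (4) separates three regimes according to the tails of the $R_i$.

**Corollary 1.** *(i) If $\operatorname{E}R_i^2<\infty$ for all $i$, every penalty satisfying (3) is consistent. If $u\Pr(|R_i|>u)\to0$ as $u\to\infty$ for all $i$, some such penalty is consistent.*

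*(ii) Let $\mathcal G_0$ be identifiable and $X_i$ extendable. If $\operatorname{E}R_i^2=\infty$, some penalty satisfying (3) is inconsistent. If $u\Pr(|R_i|>u)\not\to0$, every bounded penalty sequence is inconsistent.*

For NAL we have $R_i=s_i(X_i)$, so these are conditions on univariate marginals.

| Family | $s(x)$, up to a bounded term |
|---|---|
| categorical, binomial, Gaussian | $0$ |
| Poisson | $-\frac12\log(1+x)$ |
| negative binomial with known size | $-\log(1+x)$ |
| gamma | $-\log x$ |
| inverse Gaussian | $-\frac32\log x$ |

The next corollary shows that NAD is essentially the only offset that always restores (3).

**Corollary 2.** *Fix a family with known dispersion, a link and an offset $c$. Use $c$ at one node of this type, and the offsets $s_i$ elsewhere. The score is consistent under (3) for all GLM networks, candidate sets and missingness mechanisms allowed in Section 3 if and only if $\sup_{\eta\in H}\int(s-c)^2f_\eta\,d\nu<\infty$.*

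## 5. Counterexamples

In this section all links are canonical, and each value is missing independently with probability $\beta\in(0,1)$.

### 5.1. Failure for Every Penalty

The *depth* of a node is the number of arcs in a longest directed path ending at it.

**Theorem 2.** *Let all nodes be Poisson, with arbitrary intercepts and a positive coefficient on every arc of $\mathcal G_0$. Let $\mathbb G$ consist of all DAGs, or of all DAGs compatible with one topological order of $\mathcal G_0$.*

*(i) If every node has depth at most two, NAL is consistent under (3).*

*(ii) Suppose that some node has depth at least three, and that there are $M\ge1$ ways of giving it one more parent within $\mathbb G$. Then*

$$\limsup_{n\to\infty}\Pr\big(\mathcal G_0\text{ maximises }\bar\ell_0-\lambda h\text{ for some }\lambda\ge0\big)\le\Big(1-\frac{\beta(1-\beta)}{32}\Big)^M.$$

Part (ii) also rules out penalties chosen from the data. It applies to a path on $N\ge4$ nodes with $M=N-2$, so the limiting chance of recovering a long path is exponentially small. In contrast, Theorem 1 and Proposition 1 show that NAD recovers $\mathcal G_0$ at every depth, for non-zero coefficients of either sign.

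**Proof.** *Part (i).* Roots have all exponential moments, so nodes of depth one have all moments. Hence the conditional mean $\mu_i$ of any node satisfies $\operatorname{E}\log^2(1+\mu_i)<\infty$. The ratio $(1+X_i)/(1+\mu_i)$ has mean one, so the positive part of its logarithm has an exponential tail. Thus $\operatorname{E}\log^2(1+X_i)<\infty$, and Corollary 1 applies.

*Part (ii).* Let $A_1\to A_2\to A_3\to A_4$ be a path ending at the given node. Let $\alpha$ be the least intercept and $\rho>0$ the least coefficient in the network. The conditional mean of $A_1$ is at least $e^\alpha$, and that of $A_{l+1}$ is at least $e^{\alpha+\rho A_l}$.

By Chebyshev's inequality, a Poisson variable with mean at least 8 exceeds half its mean with probability at least $1/2$. So, for large $v$,

$$\Pr(A_{l+1}\ge e^{\rho v/2})\ge\tfrac12\Pr(A_l\ge v).$$

Apply this three times and use $\Pr(A_1\ge v)\ge e^{-O(v\log v)}$. For a constant $C$,

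$$\Pr(\log A_4\ge u)\ge\tfrac18\Pr(A_1\ge C\log\log u)=u^{-o(1)}.$$

The true local log-likelihood of $A_4$ satisfies $Y\le s(A_4)=-\frac12\log(1+A_4)+O(1)$. In the notation of (10), it follows that $\min_rY_r\le-n^2$ with probability tending to one. Since $Y_1=O_p(1)$, also $\|e\|_2\ge n^2/4$ with probability tending to one.

The observation indicators of the $M$ possible new parents are independent of each other and of $e$. Apply Lemma 4 and (10) to each, with $\tau=\beta(1-\beta)/32$. Except with probability $(1-\tau)^M+o(1)$, some new parent raises NAL by at least $\tau n/5$. In that case $\mathcal G_0$ can be a maximiser only if $\lambda\ge C'n$, for a constant $C'>0$.

Now delete an arc into a node $X_k$ of depth one. With the arc, the NAL term of $X_k$ is at most zero. Without it, the term is at least the sample mean of $-1-\log X_k!$, obtained by setting all parameters to zero. This variable is integrable, so the deletion costs at most $O_p(1)$. Hence every $\lambda$ for which $\mathcal G_0$ is a maximiser lies below a bound that is $O_p(1)$. The two requirements on $\lambda$ are compatible with probability tending to zero. ∎

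Even part (i) is beyond the conditions of [1]. At the end of a path $A_1\to A_2\to A_3$, the intercept entry of the Hessian is minus the conditional mean. Its expectation is infinite because

$$\operatorname{E}e^{\rho A_2}\ge\operatorname{E}\exp\{(e^\rho-1)e^{\alpha+\rho A_1}\}=\infty,$$

so (R2) fails.

### 5.2. Intermediate Thresholds

Three nodes suffice to produce every exponent between the usual rule and complete failure.

**Proposition 2.** *Let $\rho>0$ and*

$$X_1\sim\mathrm{Exp}(1),\qquad X_2\mid X_1\sim\mathrm{Poisson}(e^{\rho X_1}),\qquad X_3\mid X_1,X_2\sim\mathrm{Poisson}(e^{X_2}).$$

*Let $\mathbb G$ consist of all DAGs compatible with this order, and let $\lambda_n\to0$. Then NAL is consistent if and only if $\lambda_n/\lambda_n^*\to\infty$, where*

$$\lambda_n^*=\begin{cases}n^{-1/2},&\rho<1/2,\\ \sqrt{\log n/n},&\rho=1/2,\\ n^{\rho-1},&\rho>1/2.\end{cases}$$

The penalties of order $n^{-0.10}$, $n^{-0.25}$ and $n^{-0.40}$ studied in [1] therefore fail from $\rho=0.90$, $0.75$ and $0.60$ onwards, respectively. For $\rho\ge1$, every vanishing penalty fails.

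## 6. Conclusions

For GLM networks of fixed size, MCAR data and exact maximisation of the score, we have shown the following.

- NAL can be inconsistent for every penalty, even with four Poisson nodes and a known order.
- Conditions (3) and (4) suffice for consistency. Under the hypotheses of Theorem 1(ii), they give the exact requirement that a node places on a vanishing penalty.
- NAD is consistent under (3) without moment or design conditions, and uses the same regressions as NAL.

The counterexamples rely on the very large counts that the log link can generate. We have not compared the two scores empirically, and our results do not cover heuristic search or a growing number of nodes.

## Appendix A. Proofs of Auxiliary Results

**Proof of Proposition 1.** It suffices to show that every representing candidate $\mathcal G$ contains $\mathcal G_0$.

(i) The law of $X_i$ given its predecessors is its local distribution in both DAGs. Since $P$ is equivalent to a product measure, this law does not vary with any parent in $\mathcal G_0$ that is absent from $\mathcal G$. A density (2) determines $(t,\kappa)$. Hence such a parent has zero coefficients or, if it is categorical, leaves the local parameters unchanged. Its arc could be deleted, contrary to assumption.

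(ii) In any representation with intercepts $\alpha_i$ and coefficient vectors $\theta_i$,

$$\log p(x)+\sum_i\log x_i!=\sum_ix_i(\alpha_i+\theta_i\cdot x)-\sum_ie^{\alpha_i+\theta_i\cdot x}.$$

This is affine in $x_k$ if no node has a non-zero coefficient on $X_k$, and strictly concave in $x_k$ otherwise. So if $X_k$ is a sink of $\mathcal G_0$, all coefficients on it vanish in every representation. Its local distribution is then its law given all other nodes, and its parameters agree in the two representations. Sum out $X_k$ and use induction. ∎

**Proof of Lemma 1.** By Markov's inequality, each event $\{\log(q/p)>u\}$ has probability at most $e^{-u}$. It is empty or a half-line in the common statistic. The right half-lines are nested, so their union has probability at most $e^{-u}$. The same holds for the left half-lines. For the last assertion, take $\mathcal Q=\{p(\cdot\,;t',\kappa):t'\in J\}$. ∎

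**Proof of Lemma 2.** Write $p_t=p(\cdot\,;t,\kappa)$, with $p_t=0$ for $t\notin J$. Let $K_r=\{x:\kappa d(x,t_r)\le2\log m\}$. By Lemma 1, the event $\mathcal E=\{X^{(r)}\in K_r\text{ for all }r\}$ fails with probability at most $2/m$.

The function $t\mapsto p_t(x)$ is unimodal, because $\log f_\eta(x)$ is concave in $\eta$ and $\gamma$ is monotone. For $x\in K_r$ it is bounded by $m^2p_{t_r}(x)$, so its total variation is at most $2m^2p_{t_r}(x)$. Let $v_r(t)$ be the integral over $K_r$ of its variation on $(-\infty,t]$. Then $v_r$ is non-decreasing with values in $[0,2m^2]$.

The level sets of $\lfloor mv_r\rfloor$ partition $\mathbb R$ into intervals with at most $2m^3$ finite endpoints in total. If $t'<t''$ lie in one such interval $I$, then

$$\int_{K_r}\sup_{t'\le t\le t''}p_t\,d\nu\le\int p_{t'}\,d\nu+v_r(t'')-v_r(t')\le1+\frac1m.$$

By monotone convergence, the bound also holds for the supremum over $I$.

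Setting $\theta\cdot w_r$ equal to each endpoint, for each $r$, gives at most $2m^4$ hyperplanes in $\mathbb R^k$. An arrangement of $L$ hyperplanes has at most $\sum_{l\le k}2^l\binom Ll\le(2L+1)^k$ faces of all dimensions. Here this is at most $m^{7k}$.

On each face, every $\theta\cdot w_r$ stays in one interval. By independence, the supremum of the likelihood ratio over a face, multiplied by $\mathbf 1_{\mathcal E}$, has expectation at most $(1+1/m)^m<3$. Thus $\operatorname{E}[e^\Lambda\mathbf 1_{\mathcal E}]\le3m^{7k}$, and Markov's inequality completes the proof. ∎

**Proof of Lemma 3.** The function $d(x,\cdot)$ is continuous on $J$ and infinite outside it. If $t$ approaches an end of $J$ that is not in $J$, then $\eta=\gamma(t)$ approaches an end of $H$ that is not in $H$. At a finite end, $\psi(\eta)\to\infty$ by Fatou's lemma. At $+\infty$, we have $\psi(\eta)-\eta x\to\infty$ whenever $\nu((x,\infty))>0$, and symmetrically at $-\infty$. In each case $d(x,t)\to\infty$ on a set of $x$ of positive measure.

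Compactify $\mathbb R^k$ by adding one point at infinity for each direction. Put $D(\theta)=\operatorname{E}d(X,\theta\cdot W)$ at finite points, and $D=\infty$ at the added points. We claim that, as neighbourhoods $B$ decrease to any point $\theta_*$,

$$\operatorname{E}\inf_{\theta\in B\cap\mathbb R^k}d(X,\theta\cdot W)\ \uparrow\ D(\theta_*).\tag{11}$$

If $\theta_*$ is finite and $\theta_*\cdot W\in J$ almost surely, this follows from continuity and monotone convergence. Otherwise, with positive probability $\theta\cdot W$ tends to a point of $[-\infty,\infty]\setminus J$ on one fixed side of $J$. For added points, this uses the assumption on $W$. By the first paragraph and the equivalence of measures, the infimum then diverges with positive probability. Both the limit and $D(\theta_*)$ are infinite, proving (11).

By (11), $D$ is lower semicontinuous and so attains its minimum $\delta$. If $\delta=0$, then $d(\cdot,t)=0$ almost everywhere for some $t$. One density in the family would then dominate, and hence equal, all the others. This contradicts non-degeneracy.

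Finally, fix $\delta'<\delta$. By compactness, finitely many neighbourhoods for which the expectation in (11) exceeds $\delta'$ cover the parameter space. Apply the strong law for non-negative variables to each, and let $\delta'\uparrow\delta$. ∎

**Proof of Lemma 4.** We may assume $\|e\|_2=1$. Call the sum $S$, and put $\sigma^2=\pi(1-\pi)$. Then $\operatorname{E}S=0$, $\operatorname{E}S^2=\sigma^2$ and $\operatorname{E}S^4\le\sigma^2+3\sigma^4\le2\sigma^2$. By Hölder's inequality,

$$\operatorname{E}S^+=\tfrac12\operatorname{E}|S|\ge\frac{(\operatorname{E}S^2)^{3/2}}{2(\operatorname{E}S^4)^{1/2}}\ge\frac{\sigma^2}{2\sqrt2}.$$

By the Paley–Zygmund inequality, $S\ge\frac12\operatorname{E}S^+\ge\tau$ with probability at least $(\operatorname{E}S^+)^2/(4\sigma^2)\ge\tau$. ∎

**Proof of Corollary 1.** (i) The first claim follows from $nV(R_i,n\lambda_n)\le\operatorname{E}R_i^2/(n\lambda_n^2)$. For the second, every fixed $\lambda>0$ satisfies

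$$nV(R_i,n\lambda)=\frac2{\lambda^2n}\int_0^{\lambda n}u\Pr(|R_i|>u)\,du\to0.$$

So (3) and (4) hold if $\lambda_n\to0$ slowly enough.

(ii) In both cases $R_i$ has infinite second moment, so $Y=U_i+R_i$ is not constant and Theorem 1(ii) applies. Put $\omega_n=\operatorname{E}\min\{R_i^2,n\}$. Then $\omega_n\to\infty$ and $\omega_n=o(n)$. The penalty $\lambda_n=\sqrt{\omega_n/n}$ satisfies (3), but eventually $nV(R_i,n\lambda_n)\ge1$. For the last claim, if $\lambda_n\le C$ then (4) implies $n\Pr(|R_i|>Cn)\to0$, and hence $u\Pr(|R_i|>u)\to0$. ∎

**Proof of Corollary 2.** If the supremum is finite, then $\operatorname{E}R_i^2<\infty$ in every network, and Corollary 1(i) applies.

Otherwise, choose $t_1,t_2,\ldots\in J$, all in one half-line, with $\int(s-c)^2f_{\gamma(t_l)}\,d\nu\ge2^l$. Take a non-degenerate law on the intersection of $J$ with a half-line that gives each $t_l$ mass at least $2^{-l-1}$. It generates a natural exponential family whose parameter interval contains zero and has non-empty interior.

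Let $X_1$ have this law, and let $X_2$ be an independent Gaussian node. Let $X_3$ be the given node, with linear predictor $X_1$. Use this order and independent missingness. Then $\mathcal G_0$ is identifiable, $X_3$ is extendable and $\operatorname{E}R_3^2=\infty$. Corollary 1(ii) applies. ∎

**Proof of Proposition 2.** For $u\ge1$ we have $\Pr(e^{\rho X_1}>u)=u^{-1/\rho}$. For large $u$, a Poisson variable exceeds $u$ with probability at least $1/2$ if its mean exceeds $2u$. It does so with exponentially small probability if its mean is at most $u/2$. Hence $\Pr(X_2>u)\asymp u^{-1/\rho}$. By the inequalities of Chebyshev and Markov, for large $u$,

$$\tfrac12\Pr(X_2>2u)\le\Pr(\log(1+X_3)>u)\le\Pr(X_2>u/2)+2e^{-u/2}.$$

Thus $\Pr(|R_3|>u)\asymp u^{-1/\rho}$, whereas $R_1$ and $R_2$ have finite variance. Integration shows that $V(R_3,b)$ has order $b^{-2}$, $b^{-2}\log b$ and $b^{-1/\rho}$ in the three cases.

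Condition (4) for $X_3$ is therefore equivalent to $\lambda_n/\lambda_n^*\to\infty$, which implies $\sqrt n\lambda_n\to\infty$. The DAG is identifiable by Proposition 1, and $X_3$ can take $X_1$ as an extra parent. Its log-likelihood is unbounded, hence not constant. Both directions now follow from Theorem 1. ∎

## References

[1] T. Bodewes, M. Scutari, Learning Bayesian Networks from Incomplete Data with the Node-Average Likelihood, arXiv:2004.14441.

[2] P. McCullagh, J. A. Nelder, Generalized Linear Models, 2nd Edition, Chapman & Hall, 1989.

[3] B. Jørgensen, The Theory of Dispersion Models, Chapman & Hall, 1997.

[4] N. Friedman, Learning Belief Networks in the Presence of Missing Values and Hidden Variables, in: ICML, 1997, pp. 125–133.

[5] N. Balov, Consistent Model Selection of Discrete Bayesian Networks from Incomplete Data, Electronic Journal of Statistics 7 (2013) 1047–1077.

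[6] L. Fahrmeir, H. Kaufmann, Consistency and Asymptotic Normality of the Maximum Likelihood Estimator in Generalized Linear Models, The Annals of Statistics 13 (1985) 342–368.

[7] M. Papamichalis, R. Ruane, T. Papamichalis, State-Space Modeling of Time-Varying Spillovers on Networks, arXiv:2512.18584.

[8] G. Park, G. Raskutti, Learning Large-Scale Poisson DAG Models Based on OverDispersion Scoring, in: Advances in Neural Information Processing Systems 28, 2015.

[9] Y. M. Shtarkov, Universal Sequential Coding of Single Messages, Problems of Information Transmission 23 (1987) 175–186.

[10] Y. Baraud, J. Chen, Robust Estimation of a Regression Function in Exponential Families, arXiv:2011.01657.

[11] A. Wald, Note on the Consistency of the Maximum Likelihood Estimate, The Annals of Mathematical Statistics 20 (1949) 595–601.

[12] W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd Edition, Wiley, 1971, Section VII.7.
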